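# Online Arrangement of Matroid Bases with Progressively Bounded Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online version of Rota's basis conjecture for general matroids. Bases of a rank-$n$ matroid arrive one at a time, and each must immediately be arranged as the next row of an $n$-column table whose columns remain independent. Bollen and Draisma asked for the largest number of rows that can be guaranteed, and the Polymath 12 project placed it between $n/3$ and $n/2$, up to additive constants. We prove that the answer is exactly $\lfloor n/2\rfloor+1$ for every $n$. We further show that, if the input is fixed in advance, a randomized algorithm places $n-\mathcal O(\sqrt n\log^{3/2}n)$ rows with high probability. Both algorithms run in polynomial time with an independence oracle, and the randomized one has an update step that parallels the progressive bounding technique recently introduced for bandit submodular maximization.

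## 1 Introduction

Rearranging bases is a basic theme of matroid theory, with connections to Latin squares, edge coloring and invariant theory. Its best-known instance is Rota's basis conjecture [1]: any $n$ bases of a rank-$n$ matroid can be written as the rows of a square table whose columns are also bases. The authors in [2] find $(1/2-o(1))n$ disjoint transversal bases, asymptotic forms of the conjecture are proved in [3, 4], and algorithmic aspects are studied in [5]. In all of these works, the bases are known from the start.

An online version is introduced by Bollen and Draisma [6], in which each row must be arranged before the next is seen. For explicit vectors in characteristic zero, they show that the Alon–Tarsi conjecture yields an online algorithm in even dimension. If only the matroid is disclosed, they show that $n$ rows cannot be guaranteed for any $n\ge3$. They then ask for the largest number of rows that can be guaranteed [6, Problem 5.1]. The Polymath 12 project bounded this number between $n/3+c$ and $n/2+c'$ for constants $c,c'$, and proposed closing the gap [7]. The recent preprint [8] gives algorithms for small numbers of rows, such as five rows for $n\ge8$. These keep groups of columns jointly independent and release them later, a device that we also use. To our knowledge, even the leading constant has remained open.

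A separate line of work rounds fractional points by sum-preserving transfers between two coordinates, starting from pipage rounding [9]. The authors in [10] interleave such transfers with an incremental algorithm, under a bound that is relaxed a little at every step. Their iterate therefore always has a form from which nearly feasible samples can be drawn. Our randomized algorithm applies a similar idea to a table, where the state must keep an unknown future basis feasible.

This paper makes three contributions.

(i) We pair the columns and relax a bound on the overlap of each pair by one unit per row. For odd $n$, this places $(n+1)/2$ rows.

(ii) For even $n$, a second family of bounds on groups of four columns gives $n/2+1$ rows. With a matching upper bound, this shows that the answer to [6, Problem 5.1] is $\lfloor n/2\rfloor+1$ for all $n$.

(iii) We couple a stochastic rounding step like that of [10] with basis exchange and place $n-\mathcal O(\sqrt n\log^{3/2}n)$ rows against an oblivious adversary. Randomization thus doubles the answer asymptotically.

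**Notations:** Let $[n]:=\{1,\dots,n\}$, $k:=\lfloor n/2\rfloor$ and $a^+:=\max\{a,0\}$. The rank and closure functions of the input matroid are $r(\cdot)$ and $\operatorname{cl}(\cdot)$. The indicator of an event is $\mathbb 1\{\cdot\}$, and $\mathbf 1_Y$ is the incidence vector of a set $Y$.

## 2 Problem Statement and Preliminaries

### 2.1 Online Arrangement of Bases

Consider bases $B_1,B_2,\dots$ of a matroid of rank $n$. They are taken to be disjoint, with repeated elements represented by parallel copies. The algorithm may test the independence of any set of revealed elements. After $t$ rows, column $j\in[n]$ holds an independent set $H_j^t$ of size $t$. In *step $t$*, the basis $B=B_{t+1}$ is revealed, and the algorithm must add a different element of $B$ to each column while keeping every column independent. We omit the superscript $t$ when it is clear.

**Definition 1 (Online capacity).** The number $m(n)$ is the largest $m$ such that some deterministic algorithm places $m$ rows on every input of rank $n$.

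For randomized algorithms we consider an *oblivious* adversary, who fixes the matroid and all rows beforehand.

### 2.2 Matroid Partition and Exchange

Submodularity of the rank gives, for any independent set $X$ and any sets $A,A'$,

$$|X\cap\operatorname{cl}A\cap\operatorname{cl}A'|\le r(A)+r(A')-r(A\cup A').\tag{1}$$

We call the right-hand side the *overlap* of $A$ and $A'$. We also use four classical results.

- **Matroid partition [14].** Let $N_1,\dots,N_p$ be matroids on $B$ with rank functions $r_1,\dots,r_p$. Then $B$ can be partitioned into sets independent in the respective matroids if and only if $\sum_i r_i(X)\ge|X|$ for all $X\subseteq B$. A partition can be found in polynomial time.
- **Bijective exchange [15].** For bases $A,A'$ of a matroid, there is a bijection $\pi:A\to A'$ such that $A'-\pi(v)+v$ is a basis for every $v\in A$.
- **Single-element extension [16].** Let $\mathcal F$ be a nonempty upward-closed family of flats. Suppose that $F\cap F'\in\mathcal F$ whenever $F,F'\in\mathcal F$ and $r(F)+r(F')=r(F\cup F')+r(F\cap F')$. Then there is an extension of the same rank by an element $e$ such that the flats spanning $e$ are exactly those in $\mathcal F$.
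- **Cheeger's inequality [17].** Suppose that a symmetric stochastic $n\times n$ matrix has total weight at least $\phi|A|$ on $A\times([n]\setminus A)$ whenever $|A|\le n/2$. Then its second largest eigenvalue is at most $1-\phi^2/2$.

### 2.3 Progressively Bounded Pipage Rounding

Bounded stochastic pipage rounding [10] takes a vector in a box $[b_l,b_u]^n$ and moves pairs of coordinates in opposite directions. It preserves their sum and their expectations, and it stops when at most one coordinate lies strictly between the bounds. The progressive version repeats this after each update, with a slightly larger $b_u$.

Section 5 approximates a special case of this stochastic step (Remark 2). Sections 3 and 4 bear a looser resemblance to it. Each of two columns of size $t$ may span $t$ elements of the next basis. If their overlap is $t-s$, then at most $t-s$ elements are spanned by both, and at most $t+s$ are spanned by their union. Treating the columns as a pair therefore replaces the numbers of forbidden elements $(t,t)$ by $(t-s,t+s)$. We schedule these sum-preserving transfers to produce the staircase $0,1,2,\dots$ needed for a Hall-type condition.

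## 3 Algorithm for Odd Rank

This section presents the basic algorithm and the pair matroids on which the even case also relies.

### 3.1 Online Algorithm with Bounded Pairs

For $s\in[k]$, *pair $s$* consists of columns $2s-1$ and $2s$. Write $U_s:=H_{2s-1}\cup H_{2s}$. After $t$ rows, $1\le t\le k$, we maintain

$$r(U_s)\ge b_s(t):=t+\min\{s,t\},\qquad s\in[k].\tag{2}$$

Equivalently, the two columns have overlap at most $(t-s)^+$.

Fix a step $1\le t\le k-1$. Pair $s$ is *intact* if $s>t$ and *released* otherwise. A released pair is *tight* if equality holds in (2), and *slack* otherwise. Let $N(D,D')$ be the matroid on $B$ whose independent sets are the partial transversals of $(B\setminus D,\,B\setminus D')$. Define a matroid $N_s$ on $B$, with rank function $r_s$, as follows.

- For an intact pair, $X$ is independent in $N_s$ if $|X|\le2$ and $U_s\cup X$ is independent.
- For a tight pair, $N_s:=N(\operatorname{cl}H_{2s-1}\cap\operatorname{cl}H_{2s},\ \operatorname{cl}U_s)$.
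- For a slack pair, $N_s:=N(\operatorname{cl}H_{2s-1},\ \operatorname{cl}H_{2s})$.

For odd $n$, the unpaired column has the rank-one matroid $N_0$ whose loops are $B\cap\operatorname{cl}H_n$.

> **Algorithm 1 – Online arrangement (odd rank)**
>
> 1. Place the first row arbitrarily.
> 2. For $t=1,\dots,k-1$, partition $B_{t+1}$ into independent sets of $N_0,N_1,\dots,N_k$. Give the first part to column $n$, and place the other parts as in Lemma 1 i).
> 3. If $k\ge1$, place $B_{k+1}$ by a perfect matching between the columns and elements that they do not span.

### 3.2 Feasibility Analysis

The following lemma collects the properties of the pair matroids.

**Lemma 1.** *Suppose that (2) holds at step $t\in[k-1]$. For $X\subseteq B$ with $|X|=x$, the following statements hold:*

*i) any two-element independent set of $N_s$ can be placed in pair $s$ so that both columns remain independent and $r(U_s^{t+1})\ge b_s(t+1)$;*

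*ii) an intact pair has $r_s(X)=\min\{2,\,r(U_s\cup X)-2t\}\ge\min\{2,x-2t\}$;*

*iii) a tight pair has $r_s(X)=2$ if $x\ge t-s+2$ and $X\not\subseteq\operatorname{cl}U_s$, and a slack pair has $r_s(X)=2$ if $x>t$;*

*iv) a released pair has $r_s(X)\ge\beta_s(x):=\mathbb 1\{x>t-s\}+\mathbb 1\{x>t+s\}$.*

*Proof.* See Appendix I-A. ∎

Set $\beta_s(x):=0$ for intact pairs. Direct counting gives

$$\sum_{s=1}^k\beta_s(x)=\begin{cases}x,&0\le x\le t,\\ x-1,&t<x\le2t+1.\end{cases}\tag{3}$$

For odd $n$, the unpaired column supplies the unit missing from the second line.

**Theorem 1.** *For odd $n$, Algorithm 1 places $k+1$ rows on every input, in polynomial time.*

*Proof.* See Appendix I-B. ∎

## 4 Algorithm for Even Rank

For even $n$ there is no unpaired column. We recover the missing unit by also bounding the overlap between two pairs.

### 4.1 Online Algorithm with Bounded Quartets

Let $n=2k$. Let $s_0$ be the unique integer with $k-3\le2s_0\le k$ and $s_0\equiv k-1\pmod2$, and put

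$$\mathcal S:=\{s\in[k-1]: s\ge s_0,\ s\equiv k-1\ (\mathrm{mod}\ 2)\}.$$

For $s\in\mathcal S$, *quartet $s$* consists of pairs $s$ and $s+1$, and $V_s:=U_s\cup U_{s+1}$. A pair belonging to no quartet is called *lone*. After $t$ rows, $1\le t\le k-1$, we maintain (2) together with

$$r(V_s)\ge q_s(t):=\begin{cases}\min\{4t,\ k+2s\},&s=s_0,\\ \min\{4t,\ 2t+k-s+1,\ k+s+2\},&s>s_0.\end{cases}\tag{4}$$

> **Algorithm 2 – Online arrangement (even rank)**
>
> 1. Place the first row arbitrarily.
> 2. For $t=1,\dots,k-1$, perform two phases.
>    - *Reservation phase.* If $t=k-1$, set every $G_s=\emptyset$. Otherwise, process $s\in\mathcal S$ in increasing order. From the unreserved elements of $B$, reserve a set $G_s$ of size $(q_s(t+1)-r(V_s))^+$ with $r(V_s\cup G_s)=r(V_s)+|G_s|$.
>    - *Partition phase.* Obtain $N_p'$ from $N_p$ by turning into loops all elements reserved for quartets that do not contain pair $p$. Partition $B$ into independent sets of $N_1',\dots,N_k'$, and place them as in Lemma 1 i).
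> 3. Place $B_{k+1}$ as in Algorithm 1.

### 4.2 Feasibility Analysis

We first check that the reservations can be made and are small.

**Lemma 2.** *If (4) holds at step $t\in[k-1]$, the reservation phase succeeds and $|G_s|\le4$ for all $s\in\mathcal S$. Moreover:*

*i) $G_s=\emptyset$ if $s<t$;*

*ii) if $s=t$, then $|G_s|\le1$ for $s>s_0$, and $|G_s|\le k-2s_0\le3$ for $s=s_0$;*

*iii) if $s>\max\{s_0,t\}$ and $k-s\le2t$, then $q_s(t)=2t+k-s+1$ and $|G_s|\le2$.*

*Proof.* See Appendix II-A. ∎

The next lemma identifies the quartet that supplies the missing unit for sets of a given size.

**Lemma 3.** *Under the assumption of Lemma 2, for every $\sigma\in[t]$ there is an $s\in\mathcal S$ with $s\ge\sigma$, $|G_s|\le2$ and*

$$b_s(t)+b_{s+1}(t)-q_s(t)<t+\sigma.\tag{5}$$

*Proof.* See Appendix II-B. ∎

**Theorem 2.** *For even $n$, Algorithm 2 places $k+1$ rows on every input, in polynomial time.*

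*Proof.* See Appendix II-C. ∎

An upper bound of $n/2+\mathcal O(1)$ is known [7]. For completeness, we derive its exact form from the uniform-matroid construction of [6].

**Proposition 1.** *No deterministic algorithm places $k+2$ rows on every input. Consequently,*

$$m(n)=\lfloor n/2\rfloor+1\qquad\text{for every }n\ge1.$$

*Proof.* See Appendix II-D. ∎

**Remark 1.** The adversary in Proposition 1 builds the last row after seeing the table. It therefore also defeats randomized algorithms whose choices it observes. The next section shows that an oblivious adversary is much weaker.

## 5 Passing the Barrier with Randomization

Throughout this section, $n$ is sufficiently large and

$$\Lambda=\lceil\ln n\rceil,\quad L=256\Lambda+1,\quad \lambda=1/\lceil\sqrt{n/\Lambda}\,\rceil,\quad \eta=\lambda L,\quad \varepsilon=5\eta.$$

In particular, $1/n\le\eta\le1/10$.

### 5.1 Bounded Stochastic Cycle Rounding

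Each row will be a random perfect matching in a graph of admissible positions. Swap rounding for matchings [11] gives concentration at the price of a small loss in size, whereas a row must be complete. We avoid this loss by using expansion.

**Definition 2 (Balanced graph).** A graph $\mathcal Y\subseteq[n]\times B$ in which all columns have degree $d$ is *$u$-balanced* if $ud\le5/4$ and

$$u\,|\mathcal Y\cap(J\times K)|\ge|J||K|/n\tag{6}$$

for all $J\subseteq[n]$ and $K\subseteq B$ with $|J|+|K|\ge n$.

> **Algorithm 3 – Bounded stochastic cycle rounding**
>
> **Input:** A $u$-balanced graph $\mathcal Y$.
>
> 1. Find a doubly stochastic matrix $P$ supported on $\mathcal Y$ with entries at most $u$, and a perfect matching $T:[n]\to B$ in $\mathcal Y$.
> 2. Repeat $8n^3$ times:
>    - Put $Q(j,j')=P(j,T(j'))$. From a uniform column, take $L$ steps of the Markov chain $W=(I+Q)/2$.
>    - If the walk is closed, decompose it into at most $L$ simple cycles, including loops. Select one of them, each with probability $1/L$, or none with the remaining probability.
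>    - For all arcs $j\to j'$ of the selected cycle, simultaneously give column $j$ the element $T(j')$.
>
> **Output:** $T$.

**Theorem 3.** *Algorithm 3 returns a perfect matching $T\subseteq\mathcal Y$ in polynomial time. For every $Z\subseteq\mathcal Y$ and $0\le\mu\le\lambda$,*

$$\mathbb E\big[e^{\mu|T\cap Z|}\big]\le(1+1/n)\,e^{\mu(1+\varepsilon)u|Z|}.\tag{7}$$

*Proof.* See Appendix III-A. ∎

### 5.2 Online Algorithm with Progressively Bounded Menus

For $i>t$, column $j$ has a *menu* $Y_{ij}^t\subseteq B_i$ such that $H_j^t\cup Y_{ij}^t$ is a basis. Initially $Y_{ij}^0=B_i$. For $i>t+1$, bijective exchange in the contraction by $H_j^t$ gives a bijection $\pi_{ij}^t:Y_{t+1,j}^t\to Y_{ij}^t$. We compute it by a fixed deterministic matching algorithm. When column $j$ receives $v\in Y_{t+1,j}^t$, we set

$$Y_{ij}^{t+1}=Y_{ij}^t-\pi_{ij}^t(v).\tag{8}$$

This preserves the defining property of the menu.

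**Remark 2.** The vector $\mathbf 1_{Y_{ij}^t}/(n-t)$ has sum one and is a vertex of the box with upper bound $1/(n-t)$. If the bound is raised to $1/(n-t-1)$, the rounding of [10] deletes one uniform element of its support. Update (8) realizes exactly this step when $v$ is uniform, and the coupling keeps every surviving element feasible. Random exchanges along such bijections are also used in [12]. Tracking the surviving options through nearly uniform choices follows the semi-random method, as in [13].

Since each row must be a permutation, $v$ can only be made nearly uniform. We absorb the error into the increasing bounds

$$u_t=\frac1{p_t-\Delta},\qquad p_t=n-(1+\varepsilon)t-2\Delta\sum_{\tau=0}^{t-1}\frac1{n-\tau},\qquad \Delta=\frac{16\Lambda}{\lambda}.$$

> **Algorithm 4 – Online arrangement (randomized)**
>
> For $t=0,1,\dots,m-1$, where $m=\lfloor n-5(\varepsilon n+3\Delta\Lambda)\rfloor$:
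>
> 1. Receive $B_{t+1}$ and compute its menus $Y_{t+1,j}^t$ by replaying (8) over the earlier rows.
> 2. Run Algorithm 3 on $\mathcal Y_{t+1}=\{(j,v):v\in Y_{t+1,j}^t\}$ with $u=u_t$. Stop if its first line is infeasible.
> 3. Place $T(j)$ in column $j$ for every $j\in[n]$.

Only revealed elements are queried. The menus of later rows appear solely in the analysis.

**Theorem 4.** *For every fixed input, Algorithm 4 runs in polynomial time and, with probability at least $1-n^{-2}$, places*

$$m=n-\mathcal O(\sqrt n\log^{3/2}n)$$

*rows.*

*Proof.* See Appendix III-B. ∎

No table has more than $n$ rows, so the leading term is optimal. We do not claim that the second-order term is.

## 6 Worked Example

Take $n=8$, so that $k=4$, $s_0=1$ and $\mathcal S=\{1,3\}$. Algorithm 2 maintains the following rank bounds.

| Rows placed | Pairs $(b_1,b_2,b_3,b_4)$ | Quartets $(q_1,q_3)$ |
|---|---|---|
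| 1 | (2, 2, 2, 2) | (4, 4) |
| 2 | (3, 4, 4, 4) | (6, 6) |
| 3 | (4, 5, 6, 6) | (6, 8) |
| 4 | (5, 6, 7, 8) | not needed |

Suppose that all released pairs are tight at step 3. The count (3) then falls short for sets of sizes 4, 5 and 6. The first quartet has overlap at most $4+5-6=3$, which handles size 4. The second has overlap at most $6+6-8=4$, which handles sizes 5 and 6. After four rows, the pairs have overlaps at most $3,2,1,0$, so any fifth basis can be matched. This agrees with the five-row result of [8].

## 7 Conclusion

This paper determined the online capacity of general matroids to be $\lfloor n/2\rfloor+1$, answering the question of Bollen and Draisma. It also showed that randomization raises the capacity to $(1-o(1))n$ against an oblivious adversary. Both results come from relaxing a bound slightly with each row while keeping the next row feasible. The correct second-order term in the randomized setting remains open.

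## Appendix I: Proofs for Algorithm 1

### A. Proof of Lemma 1

For an intact pair, either placement works, and $U_s$ remains independent. For a slack pair, the transversal specifies a valid placement, and $r(U_s)\ge t+s+1$ already holds.

For a tight pair, the two elements are $e,g$, where $g\notin\operatorname{cl}U_s$ and some column of the pair does not span $e$. Put $e$ in that column and $g$ in the other. Both columns remain independent and $r(U_s)$ increases. This proves i). Statement ii) follows from the definition and $r(U_s\cup X)\ge x$.

The rank of $X$ in $N(D,D')$ is positive exactly when $X\not\subseteq D\cap D'$. By Hall's theorem, it is two exactly when

$$X\not\subseteq D,\qquad X\not\subseteq D',\qquad |X\setminus(D\cap D')|\ge2.$$

For either kind of released pair, $D\cap D'=\operatorname{cl}H_{2s-1}\cap\operatorname{cl}H_{2s}$. By (1) and (2), this set contains at most $t-s$ elements of $B$. A single column spans at most $t$ elements of $B$, and $t+1\ge t-s+2$. These facts give iii) and the first indicator in iv). The second indicator follows from iii), because a tight pair spans at most $t+s$ elements of $B$. ∎

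### B. Proof of Theorem 1

The first row is independent, so (2) holds for $t=1$. Consider a step $t\in[k-1]$ and a set $X\subseteq B$ of size $x$. We have $r_0(X)\ge\mathbb 1\{x>t\}$.

If $x\le2t+1$, then Lemma 1 and (3) give $\sum_{s=0}^k r_s(X)\ge x$. If $x\ge2t+2$, every pair has rank two on $X$, and the sum is $n\ge x$. Hence the partition exists. Since $|B|=2k+1$, each pair receives exactly two elements and column $n$ receives one. Lemma 1 i) preserves (2).

It remains to place row $k+1$. The following argument applies to both parities. Let $X\subseteq B$ have size $x$. If $x>k$, no column spans $X$. If $x\le k$, each of the $x$ pairs with $s>k-x$ has overlap less than $x$, so by (1) it has a column that does not span $X$. Hall's theorem gives the required matching.

Every step is a matroid partition or matching computation, which proves the running time claim. ∎

## Appendix II: Proofs for Algorithm 2

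Every $s\in\mathcal S$ with $s>s_0$ satisfies $2s\ge k+1$, and hence

$$3s\ge k+2.\tag{9}$$

### A. Proof of Lemma 2

By (4), the requested size of $G_s$ is at most $q_s(t+1)-q_s(t)\le4$.

For $s=s_0$, we have $q_s(s)=4s$, and $q_s(t)=k+2s$ for $t>s$. For $s>s_0$, (9) gives $q_s(s)=k+s+1$, and $q_s(t)=k+s+2$ for $t>s$. This proves i) and ii).

In iii), the number $k-s$ is odd, so $k-s+1\le2t$. Since also $t<s$, the middle term of (4) attains the minimum, and $q_s$ increases by at most two.

We next show that the reservations exist when $t\le k-2$. The unreserved elements are independent. It therefore suffices that at least $q_s(t+1)$ of them remain when a quartet $s\ge t$ is processed.

If $s=s_0$ or $s=t$, all $n$ elements remain. This is enough, since $k+2s_0\le n$ and $k+t+2\le n$.

Otherwise, put $c=k-s$. Earlier quartets have reserved at most two elements for each intact pair that they contain, plus $\iota$ further elements. Here $\iota=1$ if $t=s_0=(k-3)/2$, and $\iota=0$ otherwise. The number remaining is at least

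$$2k-2(s-t-1)-\iota=2t+2c+2-\iota,$$

whereas $q_s(t+1)\le2t+c+3$. This suffices unless $c=\iota=1$.

In that last case, $k$ is odd, so $t=s_0$ is even and $t\ge2$. Statement iii) then applies to the earlier quartet $k-3=2t$. That quartet reserved at most two elements, although we allowed it four, so enough elements remain. ∎

### B. Proof of Lemma 3

Denote the left-hand side of (5) by $\omega$. Since $s_0\le k/2$, the following cases are exhaustive.

**Case i): $\sigma>s_0$.** Choose $s\in\{\sigma,\sigma+1\}\cap\mathcal S$. If $t>s$, then $G_s=\emptyset$ and

$$\omega=2t+s-k-1\le t+s-2<t+\sigma.$$

If $t\le s$, then $t\in\{s-1,s\}$, and so $\sigma\ge t-1$. Here $q_s(t)\ge2t+2$, which gives $\omega\le2t-2<t+\sigma$. The bound on $|G_s|$ follows from Lemma 2 ii) when $t=s$, and from Lemma 2 iii) and (9) when $t=s-1$.

**Case ii): $\sigma\le s_0$, and either $t>s_0$ or $t=s_0=k/2$.** Choose $s=s_0$. Lemma 2 gives $G_s=\emptyset$. If $t>s_0$, then $\omega=2t+1-k\le t$. Otherwise $\omega=0$.

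**Case iii): $t\le s_0$ and $t<k/2$.** Let $c$ be the odd member of $\{t-1,t\}$, and choose $s=k-c$. Then $s>k/2\ge s_0\ge t\ge\sigma$. Lemma 2 iii) gives $|G_s|\le2$ and $\omega=2t-c-1\le t$. ∎

### C. Proof of Theorem 2

The first row satisfies (2) and (4). Suppose that both hold at step $t\in[k-1]$.

If the partition exists, each pair receives exactly two elements, and each $G_s$ goes to quartet $s$. Thus (2) is preserved, as is (4) when $t\le k-2$. The last row is then placed as in Appendix I-B. It remains to verify the partition condition.

Fix $X\subseteq B$. Put $X_s=X\cap G_s$ for $s\in\mathcal S$, let $X_0$ be the unreserved part of $X$, and let $x=|X_0|$. A lone pair $p$ *contributes* $r_p(X_0)$, and quartet $s$ contributes

$$\varphi_s:=r_s(X_0\cup X_s)+r_{s+1}(X_0\cup X_s)-|X_s|.$$

The partition condition says that the contributions sum to at least $x$.

We first bound $\varphi_s$ when $X_s\ne\emptyset$, in which case $s\ge t$. By the choice of $G_s$ and submodularity, $X_s$ raises the rank of each of $U_s,U_{s+1}$ by $|X_s|$. If $s>t$, Lemma 1 ii) gives

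$$\varphi_s\ge2\min\{2,|X_s|\}-|X_s|.\tag{10}$$

This is nonnegative, and it is positive when $|X_s|\le2$. If $s=t$, pair $s$ is tight. Provided that $|X_0\cup X_s|\ge2$, Lemma 1 ii) and iii) give

$$\varphi_s\ge2+\min\{2,|X_s|\}-|X_s|.\tag{11}$$

This bound is two when $|X_s|\le2$ and one when $|X_s|=3$. In the remaining situation, $x=0$ and $|X_s|=1$, and $\varphi_s\ge0$ is immediate.

Together with Lemma 1, these estimates show that, for $x\le2t$, every lone pair or quartet contributes at least the sum of $\beta_p(x)$ over its pairs. We call this sum its *baseline*.

**Case i): $x\le t$.** The baselines sum to $x$ by (3).

**Case ii): $t<x\le2t$.** The baselines sum to $x-1$. Take the quartet $s$ given by Lemma 3 for $\sigma=x-t$. We show that it exceeds its baseline. Since $s\ge\sigma$, each of its released pairs has $\beta_p(x)=1$.

If $X_s\ne\emptyset$, the claim follows from (10) or (11), because $|G_s|\le2$. Suppose that $X_s=\emptyset$. A slack pair in the quartet has rank two on $X_0$, which suffices.

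If neither pair is slack, then $r(U_p)=b_p(t)$ for $p=s,s+1$. By (1), (4) and (5), one of these two sets does not span $X_0$. That pair has $r_p(X_0)\ge1$ if it is intact, and $r_p(X_0)=2$ if it is tight. In both cases it exceeds $\beta_p(x)$.

**Case iii): $x\ge2t+1$.** If every $N_p'$ has rank two on $X$, their ranks sum to $n\ge|X|$. Otherwise, Lemma 1 shows that $x=2t+1$ and that some intact pair $p$ has rank one on $X$ in $N_p'$. This pair is lone or belongs to a quartet with $X_s=\emptyset$.

Each released pair has rank two on $X_0$. By (10) and (11), the total contribution is at least two per released pair plus one for $p$, unless $t\in\mathcal S$ and $|X_t|=3$.

In that exceptional case, one unit is lost and $t=s_0$. No lone pair is then intact, so $p$ lies in a quartet with $s>t$ and $X_s=\emptyset$. The other pair of this quartet also contributes one, which restores the lost unit. The total is therefore at least $2t+1$.

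This verifies the condition in all cases. The reservations are greedy rank computations, so the running time is polynomial. ∎

### D. Proof of Proposition 1

For $n\le2$, we have $k+1=n$, and the upper bound is trivial. Let $n\ge3$, so that $k+1<n$. Present $k+1$ disjoint bases of the uniform matroid of rank $n$ on a set $E$ of $(k+1)n$ elements. Let $H_1,\dots,H_n$ be the resulting columns, and define

$$\mathcal F=\{E\}\cup\{F\subseteq E:|F|<n,\ H_j\subseteq F\text{ for some }j\}.$$

This is an upward-closed family of flats. If two members contain a common column, their intersection belongs to $\mathcal F$. Otherwise they are proper flats $F,F'$ containing distinct columns. Then $|F\cup F'|\ge2(k+1)>n$, and

$$r(F)+r(F')=|F\cup F'|+|F\cap F'|>r(F\cup F')+r(F\cap F').$$

The extension theorem therefore gives an element $e$ spanned by every column. It is not a loop, because $\emptyset\notin\mathcal F$.

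Add $n-1$ further elements freely, without increasing the rank. Together with $e$ they form a basis, and this basis cannot be placed. Hence $m(n)\le k+1$. Theorems 1 and 2 give equality. ∎

## Appendix III: Proofs for Algorithms 3 and 4

### A. Proof of Theorem 3

We have $|J||K|/n\ge|J|+|K|-n$. Thus (6) implies the max-flow min-cut condition for a fractional perfect matching with edge capacities $u$. Hence $P$ exists, and its support contains a perfect matching. Every cycle update preserves a perfect matching in $\mathcal Y$.

We first show that $W$ mixes rapidly for every current $T$, by the standard argument for lazy chains (cf. [18]). Let $A\subseteq[n]$ have size at most $n/2$, and put $K=B\setminus T(A)$. The unused capacity at each column is $ud-1\le1/4$. By (6),

$$\sum_{j\in A,\ j'\notin A}Q(j,j')\ge u|\mathcal Y\cap(A\times K)|-|A|/4\ge|A|/4.$$

Since $Q$ is doubly stochastic, the same bound holds for $\bar Q=(Q+Q^\top)/2$. Cheeger's inequality and $\|Q\|_2\le1$ give, for $z\perp\mathbf 1$,

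$$\|Wz\|^2\le\tfrac12\big(\|z\|^2+z^\top\bar Qz\big)\le(1-1/64)\|z\|^2.$$

Consequently, every entry of $W^{L-1}$ is within $e^{-2\Lambda}\le n^{-2}$ of $1/n$.

Put $\gamma=1/(2n^2)$. Summing over the $L$ positions of the walk, an arc $j\to j'$ with $j\ne j'$ lies in the selected cycle with probability

$$\tfrac1nW(j,j')W^{L-1}(j',j)\in[1-\eta,1+\eta]\cdot\gamma P(j,T(j')).$$

Let $a$ and $b$ count the edges of $Z$ that enter and leave $T$ in one iteration, and let $P(\cdot)$ denote total weight. Conditional on $T$,

$$\mathbb E a\le\gamma(1+\eta)P(Z\setminus T),\qquad \mathbb E b\ge\gamma(1-\eta)\big(|T\cap Z|-P(Z\cap T)\big).$$

We have $a,b\le L$, and $e^w\le1+w+w^2$ for $|w|\le1$. Hence

$$e^{\lambda(a-b)}\le1+\lambda(1+\eta)a-\lambda(1-\eta)b.$$

Define $y=\lambda\big(|T\cap Z|-(1+\varepsilon)u|Z|\big)$ and $\gamma'=\gamma(1-\eta)^2\ge1/(4n^2)$. Let $y'$ be the value of $y$ after the iteration. Using $P(Z)\le u|Z|$ and $(1+\eta)^2\le(1+5\eta)(1-\eta)^2$ for $\eta\le1/10$, we obtain

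$$\mathbb E[e^{y'}\mid T]\le e^y(1-\gamma'y)\le(1-\gamma')e^y+\gamma'.$$

The last inequality uses $e^y(1-y)\le1$. Initially $y\le n$, so after $8n^3$ iterations,

$$\mathbb E e^y\le1+e^{-2n}e^n\le1+1/n.$$

This is (7) for $\mu=\lambda$. Jensen's inequality gives the result for smaller $\mu$. ∎

### B. Proof of Theorem 4

For $t<m$, the choice of $m$ gives

$$p_t-\Delta\ge n-t-\varepsilon n-3\Delta\Lambda\ge\tfrac45(n-t).$$

Thus $u_t(n-t)\le5/4$, which is the degree condition of Definition 2. Moreover, $\theta_t:=1-(1+\varepsilon)u_t$ lies in $[0,1]$. Since $\varepsilon\le1/2$,

$$p_t\theta_t=p_t-(1+\varepsilon)(1+\Delta u_t)\ge p_{t+1}.$$

It follows that

$$\prod_{\tau<t}\theta_\tau\ge p_t/n.\tag{12}$$

Let $\mathcal E_t$ be the event that $\mathcal Y_i$ is $u_{i-1}$-balanced for every $i\le t$. On this event, the first $t$ rows are placed. Because the input is fixed, $\mathcal E_{t+1}$ is determined by the placements of the first $t$ rows.

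Fix $i\le m$ and nonempty sets $J\subseteq[n]$ and $K\subseteq B_i$ with $|J|+|K|\ge n$. For $t<i$, let

$$D_t=\sum_{j\in J}|Y_{ij}^t\cap K|,$$

so that $D_0=|J||K|$. For $t<i-1$, update (8) gives $D_{t+1}=D_t-|T\cap Z|$, where $T$ is the matching for row $t+1$ and

$$Z=\{(j,v)\in\mathcal Y_{t+1}:j\in J,\ \pi_{ij}^t(v)\in K\}.$$

The set $Z$ is determined before $T$ is sampled, and $|Z|=D_t$. Theorem 3 therefore yields, for $0\le\mu\le\lambda$,

$$\mathbb E\big[\mathbb 1\{\mathcal E_{t+1}\}e^{-\mu D_{t+1}}\big]\le(1+1/n)\,\mathbb E\big[\mathbb 1\{\mathcal E_t\}e^{-\mu\theta_tD_t}\big].$$

Iterating and using (12),

$$\mathbb E\big[\mathbb 1\{\mathcal E_{i-1}\}e^{-\lambda D_{i-1}}\big]\le e\cdot\exp\big(-\lambda p_{i-1}|J||K|/n\big).$$

Condition (6) fails for $(J,K)$ in row $i$ exactly when $D_{i-1}<(p_{i-1}-\Delta)|J||K|/n$. By Markov's inequality, the probability that this happens together with $\mathcal E_{i-1}$ is at most $e\cdot\exp(-\lambda\Delta|J||K|/n)$.

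Let $h=\min\{|J|,|K|\}$. Since $|J||K|\ge hn/2$, this probability is at most $e\,n^{-8h}$. One of $J,K$ has size $h$, and the complement of the other has size at most $h$. The number of such choices is therefore at most $2n^h(n+1)^h\le n^{4h}$. Summing over the first unbalanced row and over $h$,

$$1-\mathbb P(\mathcal E_m)\le e\,n\sum_{h\ge1}n^{-4h}\le n^{-2}.$$

On $\mathcal E_m$, all $m$ rows are placed, and the columns are independent by the defining property of the menus. The algorithm performs polynomially many matching, flow and random-walk computations. Finally, $\varepsilon n+3\Delta\Lambda=\mathcal O(\sqrt n\log^{3/2}n)$, which gives the stated value of $m$. ∎
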